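# Jointly Trained Embeddings Can Make Peer Influence Estimates Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cristali and Veitch estimate peer contagion under latent homophily by fitting node embeddings and a linear outcome predictor with a single loss. They argue informally that the estimator is consistent, and they leave its asymptotic normality open. We show that neither property holds in general. We work with bounded embeddings and Gaussian outcome noise.

First, on general networks, we give a lower bound on the embedding error at every stationary point of the loss. Second, for every dimension $k$, we analyze the global minimizer in a class of block models with $k+1$ communities, using edge sampling and an average degree $d$ that grows like a power of $n$ below $\sqrt n$. In these models the identification conditions hold, the predictor is correctly specified, and the learned embeddings converge uniformly. Nevertheless, once the weight on the outcome loss exceeds an explicit multiple of $1/d$, the estimate diverges at least as fast as $d$. If there is also no confounding, the *reciprocal* of the estimate is asymptotically normal. Below a second multiple of $1/d$ we obtain the exact limiting bias. The two thresholds agree for two symmetric communities.

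## 1 Introduction

We ask whether the embeddings used to adjust for homophily can safely be trained on the outcomes under study.

**Example.** A population has two communities of equal size. Each person has about $d$ friends, three quarters of them in the same community. The treatment rates in the two communities are $0.15$ and $0.85$. A person's outcome is the fraction of their friends who are treated, plus the treatment rate of their community, plus standard Gaussian noise. The peer effect is therefore $1$, and an unadjusted regression converges to $3$.

Now adjust with a one-dimensional embedding, trained jointly with the regression, and let $d=n^{1/3}$. The embedding separates the communities perfectly. Yet for every fixed positive weight on the outcome loss, the minimizer of the training objective estimates the peer effect as approximately $-4.05\,d$. Section 5 gives the calculation.

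The procedure in this example is due to Cristali and Veitch [CV22]. Homophily and contagion are confounded in general [ST11], and their remedy is to adjust for a proxy that is a function of each node's latent attributes. They learn the proxy by minimizing a network reconstruction loss plus $q$ times an outcome prediction loss. To support consistency, they appeal to the convergence of embeddings trained on the network alone [DA21].

The outcome term changes the problem. Each node has its own free embedding, which can move to fit that node's noise. Moreover, under homophily the average treatment among a node's neighbors is itself an accurate measurement of the node's latent attributes. The optimizer can use this average as an embedding coordinate, add a tiny multiple of the outcome, and recover the outcome by subtracting the average again with a very large coefficient. That coefficient is then reported as the peer effect.

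We make this precise in three steps:

1. Bound the embedding error from below at every stationary point, on general networks. For fixed $q$ and under nondegeneracy conditions, if the embeddings converge to functions of the latent attributes, then the estimate either diverges or agrees with the unadjusted one.
2. Derive the limit of the global minimizer in block models, below and above explicit thresholds for $qd$.
3. Deduce that, in the example and in any of these models where an explicit constant is nonzero, no deterministic schedule for $q$ gives consistency at two different noise levels.

## 2 Setup

Let $G_n$ be an undirected network on $n$ nodes with adjacency matrix $A$. Node $i$ has latent attributes $C_i$ and a binary treatment $T_i$. Let $V_i$ be the average treatment of its neighbors, with $V_i=0$ at isolated nodes. Outcomes are
$$Y_i=Y_i^0+\varepsilon_i,$$
where $Y^0$ is a function of $(C,G_n,T)$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $(C,G_n,T)$.

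Relational empirical risk minimization [Vei+19] draws a random vertex set from a distribution depending only on $G_n$. Let $\rho_i$ and $\rho_{ij}$ be the probabilities that this set contains $i$, and both $i$ and $j$. Write $\ell(x)=\log(1+e^x)$, and let $\varsigma=\ell'$ be the sigmoid. With a linear predictor, the objective of [CV22, (5.2)–(5.3)], summed over distinct pairs, is
$$
R(\lambda,a,b,\gamma)=q\sum_i\rho_i\,(Y_i-a-bV_i-\gamma^\top\lambda_i)^2+\sum_{i\ne j}\rho_{ij}\big[\ell(\lambda_i^\top\lambda_j)-A_{ij}\lambda_i^\top\lambda_j\big]. \tag{2.1}
$$
Here $q\in(0,1]$ and $\lambda_i\in\mathbb R^k$. As in [DA21], we consider embeddings in a compact set, $|\lambda_i|\le M$. The coefficients $(a,b,\gamma)$ are unrestricted.

When there are no isolated nodes, the estimated contrast between treating everyone and treating no one equals the fitted value of $b$. We call it $\hat\beta$.

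## 3 A lower bound on the embedding error

The identification theorem of [CV22] requires the proxy for node $i$ to be a function of $C_i$. Our first result limits how closely a jointly trained embedding can approach any such proxy. It needs no model for the network.

Let $\bar\rho_i=\rho_i/\sum_j\rho_j$ and $\|x\|_\rho^2=\sum_i\bar\rho_i|x_i|^2$. Minima over $O$ run over orthogonal $k\times k$ matrices.

**Theorem 1** (Embeddings absorb outcome noise). *Assume the following.*

(i) *The sampler returns at most $n_0$ vertices, where $n_0\ge2$, and $k\max_i\bar\rho_i\to0$ in probability.*

(ii) *The reference embedding $\lambda^0$ is a function of $(C,G_n,T)$ with $|\lambda_i^0|\le M$.*

*Put $L=(n_0-1)(1+M^2/2)$. There are random variables $\sigma_n\to\sigma$ in probability such that every point with $\max_i|\lambda_i|\le M$ and $\nabla_\lambda R=0$ satisfies*
$$\min_O\|\lambda-O\lambda^0\|_\rho\ \ge\ \sigma_n\,\frac{q|\gamma|}{L+q|\gamma|^2}.$$

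For fixed $q$ and $L$, the bound vanishes only when $\gamma$ tends to zero or to infinity. Both possibilities have consequences for the estimate. In the next statement, variances and regressions use the weights $\bar\rho_i$, and $\hat\beta_{\rm un}$ is the slope from regressing $Y$ on $V$ and an intercept.

**Corollary 2** (No adjustment or divergence). *In the setting of Theorem 1, fix $q,k,M,n_0$, and suppose $\|Y\|_\rho=O_P(1)$. Suppose that the variance of $V$ and the smallest eigenvalue of the covariance of $\lambda^0$ are bounded away from zero with probability tending to one.*

*Let $(\hat\lambda,\hat a,\hat\beta,\hat\gamma)$ have $\max_i|\hat\lambda_i|\le M$ and be stationary in $(\lambda,a,b)$. If $\min_O\|\hat\lambda-O\lambda^0\|_\rho\to0$ in probability, then*
$$\min\big\{|\hat\beta-\hat\beta_{\rm un}|,\ 1/|\hat\beta|\big\}\to0\quad\text{in probability.}$$

Stationarity in $\gamma$ is not required, so the corollary allows any penalty or constraint on $\gamma$. Under its hypotheses, convergence of the embeddings rules out consistency whenever the unadjusted estimator is inconsistent. Both results are proved in Appendix A.

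## 4 Estimation of peer influence in block models

We next identify what the global minimizer does in models that are favorable to the method.

Fix $k\ge1$. The types $C_i\in\{0,\dots,k\}$ are i.i.d. with probabilities $\pi_c>0$. Given the types, edges and treatments are independent, and
$$
A_{ij}\sim{\rm Bern}\big(\tfrac dn B_{C_iC_j}\big),\qquad T_i\sim{\rm Bern}(p_{C_i}),\qquad Y_i=\beta V_i+g_{C_i}+\varepsilon_i. \tag{4.1}
$$
Here $0<p_c<1$, and $B$ is symmetric with positive entries and $\sum_{c,e}\pi_c\pi_eB_{ce}=1$. These parameters do not depend on $n$. The average degree satisfies $n^\alpha\le d\le n^{1/2-\alpha}$ for some $\alpha>0$.

We use a one-step random walk sampler with negative sampling. For a fixed $\nu>0$, it returns a uniformly chosen edge with probability $1/(1+\nu)$, and otherwise a uniformly chosen pair of nodes.

Let $D_c=\sum_e\pi_eB_{ce}$, and let $\mu_c=D_c^{-1}\sum_e\pi_eB_{ce}p_e$ be the limiting value of $V_i$ in type $c$. Let $K^*$ be the unique positive semidefinite minimizer of the population network loss
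$$\sum_{c,e}\pi_c\pi_e\big[(B_{ce}+\nu)\ell(K_{ce})-B_{ce}K_{ce}\big]. \tag{4.2}$$

**Assumption 1.** *$K^*$ is the Gram matrix of affinely independent points $\lambda_0^*,\dots,\lambda_k^*\in\mathbb R^k$ of norm less than $M$. The $\mu_c$ are not all equal.*

For every $k$, this holds for an assortative planted partition with equally likely types, $\nu\ge1$, nonconstant $p$ and large enough $M$ (Appendix B).

Under Assumption 1, the proxy $\lambda^*_{C_i}$ determines $C_i$, so it meets the identification conditions of [CV22, Theorem 2]. The conditions of [CV22, Theorem 1] also hold: outcomes have bounded variance, and two random nodes share a neighbor with probability $O(d^2/n)$. Finally, affine independence lets us write
$$\mu_c=m_0+m^\top\lambda_c^*,\qquad g_c=a_*+\gamma_*^\top\lambda_c^*,\qquad m\ne0.$$
In particular, the linear predictor is correctly specified.

The limits involve the following constants.

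**Definition 1.** *Let $w_c=D_c+\nu$, and set*
$$
H_c=\sum_e\pi_e(B_{ce}+\nu)\varsigma'(K^*_{ce})\lambda_e^*\lambda_e^{*\top},\qquad 
\varphi_{ce}=\varsigma(-K_{ce}^*)H_c^{-1}\lambda_e^*,\qquad 
f_{ce}=\frac{p_e-\mu_c}{D_c}-m^\top\varphi_{ce},
$$
$$
v_c=\sum_e\pi_eB_{ce}\Big[f_{ce}^2+\frac{p_e(1-p_e)}{D_c^2}\Big],\qquad 
\zeta_c=\sum_e\pi_eB_{ce}f_{ce}\,\gamma_*^\top\varphi_{ce},
$$
$$
\kappa_c=m^\top H_c^{-1}m,\qquad \iota_c=m^\top H_c^{-1}\gamma_*.
$$
*The* supervision thresholds *$t_-$ and $t_+$ are the minimum and maximum over $c$ of $v_c/(\sigma^2w_c\kappa_c)$.*

The matrix $H_c$ is the curvature of the network loss at one node. The quantity $v_c/d$ is the leading within-type variance of $V_i-m^\top\lambda_i$ when the embedding is trained on the network alone. Both thresholds are positive and finite. We write $\mathbb E_\pi$ for averaging over types.

**Theorem 3** (Limits of the jointly trained estimator). *Consider (4.1) with the sampler above, under Assumption 1. Let $q=q_n$ satisfy $qd\to t\in[0,\infty]$. Take any minimizer of (2.1), and set $\hat\beta=\infty$ if none exists.*

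(i) *With probability tending to one, every minimizer satisfies*
$$\min_O\max_i|\hat\lambda_i-O\lambda^*_{C_i}|=O\big(\log n/\sqrt d\big).$$

(ii) *If $t<t_-$, then, in probability,*
$$\hat\beta-\beta\ \to\ -\frac{\mathbb E_\pi[w\zeta+t\sigma^2w^2\iota]}{\mathbb E_\pi[wv-t\sigma^2w^2\kappa]}.$$

(iii) *If $t>t_+$, which includes every fixed $q>0$, then, in probability,*
$$\frac d{\hat\beta-\beta}\to-\frac J\Gamma,\qquad J=\mathbb E_\pi\Big[\frac\zeta\kappa+\frac{\iota v}{\kappa^2}\Big],\qquad\Gamma=\mathbb E_\pi\Big[\frac{\sigma^2}\kappa-\frac v{tw\kappa^2}\Big]>0.$$

(iv) *If $t>t_+$ and $g$ is constant, so that there is no confounding, then*
$$\frac{\sqrt{nd}}{\hat\beta-\beta}\ \Rightarrow\ \mathcal N\big(0,\ \sigma^2\,\mathbb E_\pi[v/\kappa^2]/\Gamma^2\big).$$

In particular, a minimizer exists with probability tending to one in (ii), in (iv), and in (iii) when $J\ne0$. The proof is in Appendix C.

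The failure is not caused by a lack of information. By (i), clustering the fitted embeddings recovers every type. Regressing $Y$ on $V$ and the cluster indicators, in the manner of [SM16], then estimates $\beta$ with asymptotically normal error of order $\sqrt{d/n}$.

### 4.1 Why the threshold appears

The following explanation is informal. Suppose node $i$ has residual $r_i$ before its embedding responds to the outcome. Optimizing that embedding lowers the node's contribution to the loss from $qwr_i^2$ to about
$$\frac{qw\,r_i^2}{1+qw\,\gamma^\top H^{-1}\gamma}.$$
Joint training thus acts as a *negative* ridge penalty on $\gamma$, of strength proportional to $q^2\sigma^2$.

Now increase $b$ while decreasing $\gamma$ along $m$. Predictions barely change, because $V_i$ is close to $m_0+m^\top\lambda_i$. The curvature of the squared error in this direction is only of order $q/d$. The negative penalty overcomes it when $q$ exceeds a multiple of $1/d$.

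### 4.2 Tuning and inexact optimization

The limit in Theorem 3(ii) can vanish through cancellation, but the required weight depends on the unknown noise level.

**Corollary 4** (No universal schedule). *In the model of Theorem 3, suppose $\mathbb E_\pi[w\zeta]\ne0$. For any deterministic sequence $q_n\in(0,1]$, there is at most one $\sigma>0$ for which $\hat\beta$ is consistent.*

Nor does divergence depend on exact minimization.

**Proposition 5** (Approximate minimizers). *In the model of Theorem 3, fix $q>0$ and let $0\le e_n\to0$. There is a constant $c_0>0$ such that, with probability tending to one, every point whose risk is within $e_n$ of the infimum has $|b|\ge c_0(e_n+1/d)^{-1/2}$.*

Appendix D contains both proofs.

## 5 A worked example

Take two equally likely types with $B_{00}=B_{11}>B_{01}$, $p_0=1-p_1\ne1/2$ and $\nu\ge1$. By symmetry, $v,w,\kappa,\zeta,\iota$ do not depend on the type. There is then a single threshold, $t_*=v/(\sigma^2w\kappa)$.

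Let $\theta=t/t_*$, and let $\Delta=(g_1-g_0)/(\mu_1-\mu_0)$ be the limiting bias of the unadjusted estimator. Put $\theta_0=-v^{-1}\sum_e\pi_eB_{1e}f_{1e}\,m\varphi_{1e}$. Then $\iota=\kappa\Delta$ and $\zeta=-\theta_0v\Delta$, so Theorem 3 gives
$$
\hat\beta-\beta\to\Delta\,\frac{\theta_0-\theta}{1-\theta}\quad(\theta<1),\qquad\qquad
\frac d{\hat\beta-\beta}\to-\frac{\Delta v(1-\theta_0)}{\sigma^2(1-1/\theta)}\quad(\theta>1). \tag{5.1}
$$

The example of Section 1 has $B_{11}=3/2$, $B_{01}=1/2$, $g=p=(0.15,0.85)$ and $\beta=\sigma=1$. We take $\nu=1$. With $x=\log(5/3)$, we find
$$\lambda_1^*=-\lambda_0^*=\sqrt x,\qquad H=\frac{15x}{32},\qquad \mu=(0.325,0.675),\qquad m\varphi_{11}=\frac7{50x},\qquad m\varphi_{10}=-\frac7{30x}.$$
Hence $\Delta=2$, $v\approx0.1360$, $\kappa\approx0.2504$, $\theta_0\approx0.0924$ and $t_*\approx0.2716$. Since $\theta_0\ne0$, Corollary 4 applies.

**Table 1:** Asymptotic values of the estimate when the true peer effect is $1$. The entries are computed from the formulas above, not from simulations.

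| Estimator | Asymptotic value |
|---|---|
| Unadjusted | $3$ |
| Joint training, $qd\to0$ | $1.18$ |
| Joint training, $qd\to0.5\,t_*$ | $-0.63$ |
| Joint training, $qd\to0.9\,t_*$ | $-15.15$ |
| Joint training, $qd\to2\,t_*$ | $-2.03\,d$ |
| Joint training, any fixed $q>0$ | $-4.05\,d$ |

If we remove the confounding by setting $g=0$ and keep $q$ fixed, the divergence is faster still: $\sqrt{nd}/\hat\beta\Rightarrow\mathcal N(0,v)$.

## 6 Related work

**Embeddings as proxies for confounders.** Shalizi and McFowland III [SM16] and Nath et al. [NWP22] estimate latent positions from the network and then run a regression. Veitch et al. [VWB19] train jointly in a setting without contagion. Their normality theorem uses held-out outcomes and assumes convergence of the fitted predictors. Davison and Austern [DA21] prove convergence for the network loss alone, and our Lemma 7(a) is a block model estimate of the same kind. To our knowledge, the limits of the jointly trained peer influence estimator have not been derived before.

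**Supervised estimation of network structure.** The closest analysis of joint training that we know is by Cai et al. [Cai+21]. They fit network centralities together with a regression on those centralities and fixed covariates, and show that supervision improves on two-stage estimation. Li et al. [LPW26] study a supervised estimator of a mismeasured spillover matrix. Our conclusions differ because the regressor of interest is asymptotically an affine function of the embedding. Hayes and Levin [HL24] identified this kind of collinearity of neighborhood averages in linear-in-means models. In our models it only slows a suitable estimator to the rate $\sqrt{d/n}$, and the divergence comes from its interaction with joint training.

**Errors in variables.** Bias from fitting one nuisance parameter per unit goes back to Neyman and Scott [NS48]. The hyperplane formulation in Appendix C, and the interpretation as a negative ridge penalty, come from total least squares [GV80].

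## 7 Discussion

We have studied how far the guarantees for jointly trained embeddings can be taken. The results consist of

1. a lower bound on the embedding error at stationary points, on general networks (Theorem 1);
2. block models, in every embedding dimension, in which the estimator diverges although its embeddings converge (Theorem 3);
3. explicit limits for weak and strong supervision, separated by a single threshold in the symmetric two-community model (Section 5).

Consistency and asymptotic normality therefore cannot be deduced from the hypotheses of [CV22], even if one adds uniform convergence of the embeddings and correct specification of the predictor.

Some questions remain open. Theorem 3 does not give the limit for $t_-\le t\le t_+$. It does not cover logarithmic degrees, nonlinear predictors, or embeddings with more dimensions than the population solution uses. Our results also concern stationary points and near-minimizers, so they do not contradict the experiments of [CV22], which train 128-dimensional embeddings iteratively on a real network. It would be useful to know whether early stopping can yield a valid procedure.

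## References

[Cai+21] J. Cai, D. Yang, W. Zhu, H. Shen and L. Zhao. Network regression and supervised centrality estimation. arXiv:2111.12921.

[CV22] I. Cristali and V. Veitch. Using embeddings for causal estimation of peer influence in social networks. arXiv:2205.08033.

[DA21] A. Davison and M. Austern. Asymptotics of network embeddings learned via subsampling. arXiv:2107.02363; *JMLR* 24, 2023.

[GV80] G. Golub and C. Van Loan. An analysis of the total least squares problem. *SIAM J. Numer. Anal.* 17, 1980.

[HL24] A. Hayes and K. Levin. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

[LPW26] Y. Li, Á. de Paula and W. Wang. Estimating network spillovers under dense measurement error. arXiv:2607.19625.

[LR15] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.

[NS48] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

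[NWP22] S. Nath, K. Warren and S. Paul. Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223.

[SM16] C. Shalizi and E. McFowland III. Estimating causal peer influence in homophilous social networks by inferring latent locations. arXiv:1607.06565.

[ST11] C. Shalizi and A. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40, 2011.

[Tu+16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[Vei+19] V. Veitch, M. Austern, W. Zhou, D. Blei and P. Orbanz. Empirical risk minimization and stochastic gradient descent for relational data. *AISTATS*, 2019.

[VWB19] V. Veitch, Y. Wang and D. Blei. Using embeddings to correct for unobserved confounding in networks. *NeurIPS*, 2019.

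## A Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Discard nodes with $\rho_i=0$. Let $r_i=Y_i-a-bV_i-\gamma^\top\lambda_i$. Stationarity says that
$$F_i(\lambda):=\sum_{j\ne i}\frac{\rho_{ij}}{\rho_i}\big[\varsigma(\lambda_i^\top\lambda_j)-A_{ij}\big]\lambda_j=q\,r_i\gamma. \tag{A.1}$$
Fix $O$ and put $\delta=\lambda-O\lambda^0$. Since $\varsigma$ is $1/4$-Lipschitz,
$$|F_i(\lambda)-F_i(O\lambda^0)|\le\sum_{j\ne i}\frac{\rho_{ij}}{\rho_i}\Big[|\delta_j|+\frac{M^2}4(|\delta_i|+|\delta_j|)\Big].$$
The kernel $\rho_{ij}/\rho_i$ is nonnegative, is self-adjoint for $\langle\cdot,\cdot\rangle_\rho$, and has row sums at most $n_0-1$. Therefore $\|F(\lambda)-F(O\lambda^0)\|_\rho\le L\|\delta\|_\rho$.

Let $\mathcal S$ be the span of $1,V,Y^0$ and the coordinates of $\lambda^0$ and $F(\lambda^0)$. It has dimension at most $2k+3$ and is independent of $\varepsilon$. It also contains the coordinates of $O\lambda^0$ and of $F(O\lambda^0)=OF(\lambda^0)$. Let $\varepsilon^\perp$ be the component of $\varepsilon$ orthogonal to $\mathcal S$, and set $\sigma_n=\|\varepsilon^\perp\|_\rho$. Then
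$$\langle r,\varepsilon^\perp\rangle_\rho=\sigma_n^2-\langle\gamma^\top\delta,\varepsilon^\perp\rangle_\rho\ge\sigma_n(\sigma_n-|\gamma|\|\delta\|_\rho).$$
On the other hand, (A.1) gives
$$q|\gamma|^2\langle r,\varepsilon^\perp\rangle_\rho=\big\langle\gamma^\top(F(\lambda)-F(O\lambda^0)),\varepsilon^\perp\big\rangle_\rho\le L|\gamma|\|\delta\|_\rho\,\sigma_n.$$
Combining the two displays proves the inequality.

Given $(C,G_n,T)$, the variable $\|\varepsilon\|_\rho^2$ has mean $\sigma^2$ and variance at most $2\sigma^4\max_i\bar\rho_i$. For a unit vector $f\in\mathcal S$, the variance of $\langle\varepsilon,f\rangle_\rho$ is at most $\sigma^2\max_i\bar\rho_i$. Summing over an orthonormal basis of $\mathcal S$ shows that $\sigma_n\to\sigma$. □

*Proof of Corollary 2.* Theorem 1 gives $\min\{|\hat\gamma|,1/|\hat\gamma|\}\to0$. Stationarity in $(a,b)$ gives
$$|\hat\beta-\hat\beta_{\rm un}|=\frac{|{\rm Cov}_\rho(V,\hat\gamma^\top\hat\lambda)|}{{\rm Var}_\rho(V)}=O_P(|\hat\gamma|).$$
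When $|\hat\gamma|\ge1$, equation (A.1) bounds every residual by $(n_0-1)M/q$. Also, the covariance of $\hat\lambda$ has eigenvalues bounded below. So in this case
$$|\hat\gamma|\lesssim{\rm sd}_\rho(\hat\gamma^\top\hat\lambda)\le\|Y\|_\rho+(n_0-1)M/q+|\hat\beta|.$$
Thus small $|\hat\gamma|$ forces $\hat\beta$ close to $\hat\beta_{\rm un}$, and large $|\hat\gamma|$ forces $|\hat\beta|$ to be large. □

## B Preliminaries for the block model

**The population problem.** Put $S_{ce}=(B_{ce}+\nu)\varsigma(K^*_{ce})-B_{ce}$. The function (4.2) is strictly convex and coercive. Its minimizer over the positive semidefinite cone is characterized by
$$S\succeq0,\qquad\sum_e\pi_eS_{ce}\lambda_e^*=0\quad\text{for all }c. \tag{B.1}$$

To verify Assumption 1 for a planted partition, let $\pi$ be uniform and $\nu\ge1$. Let $B$ have diagonal entries $B_{\rm in}$ and other entries $B_{\rm out}<B_{\rm in}$. By monotonicity there is a unique $x>0$ with
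$$(B_{\rm in}+\nu)\varsigma(x)-B_{\rm in}=(B_{\rm out}+\nu)\varsigma(-x/k)-B_{\rm out}.$$
Take a centered regular simplex with squared radius $x$, and let $K$ be its Gram matrix. The corresponding $S$ has equal entries, which gives the second condition in (B.1).

If these entries were negative, then $K_{ce}<\log(B_{ce}/\nu)$ for all $c,e$. Averaging and applying Jensen's inequality would give $0<\log(1/\nu)$, a contradiction. Hence $K=K^*$. Finally, $\mu_c$ is a strictly increasing affine function of $p_c$.

**Conventions.** For arrays indexed by nodes, write $\langle x,y\rangle=n^{-1}\sum_ix_i\cdot y_i$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_H^2=\langle x,Hx\rangle$. A quantity indexed by types is viewed as an array through $C_i$, and products of arrays are taken node by node. We write $\bar x$ for the array of within-type averages, $x^\circ=x-\bar x$, and $1_c$ for the indicator of type $c$.

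All bounds hold with probability tending to one, uniformly over the points considered. Implied constants depend only on the fixed parameters. Error terms for arrays refer to $\|\cdot\|$ unless an entry is displayed. Put $\vartheta=\log n/\sqrt d$. The range of $d$ gives
$$\vartheta^2=o(d^{-1/2}),\qquad\sqrt{\log n/n}+d/n=o(1/d).$$

Set $W_{ii}=0$ and, for $i\ne j$,
$$W_{ij}=\frac{n^2A_{ij}}{\sum_{i',j'}A_{i'j'}}+\frac{\nu n}{n-1}.$$
Let $\hat w_i=n^{-1}\sum_jW_{ij}\ge\nu$. Up to the factor $2/(1+\nu)$, the risk equals $N(\lambda)+q\langle\hat w,r^2\rangle$, where
$$N(\lambda)=\frac1{n^2}\sum_{i,j}W_{ij}\big[\ell(\lambda_i^\top\lambda_j)-A_{ij}\lambda_i^\top\lambda_j\big].$$
From now on, $F$ denotes the rescaled gradient
$$F_i(\lambda)=\frac n2\nabla_{\lambda_i}N=\frac1n\sum_jW_{ij}\big[\varsigma(\lambda_i^\top\lambda_j)-A_{ij}\big]\lambda_j.$$
With $\tilde A=A-\mathbb E[A\mid C]$, define
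$$\eta_i=\frac1d\sum_j\tilde A_{ij}\varphi_{C_iC_j},\qquad\xi=V-\mu,\qquad\chi=\xi-m^\top\eta.$$

**Lemma 6** (Concentration).

(a) *The type proportions are $\pi_c+O(1/d)$. For all $i,e$, we have $n^{-1}\sum_{j:C_j=e}W_{ij}=\pi_e(B_{C_ie}+\nu)+O(\vartheta)$. In particular, $\hat w_i=w_{C_i}+O(\vartheta)$.*

(b) *The matrices with entries $(W_{ij}-B_{C_iC_j}-\nu)/n$ and $(W_{ij}A_{ij}-B_{C_iC_j})/n$ have operator norm $O(d^{-1/2})$. This remains true after entrywise multiplication by a fixed function of $(C_i,C_j)$.*

(c) *$F(\lambda^*)=-H\eta+O(1/d)$, and $\max_i(|F_i(\lambda^*)|+|\eta_i|+|\xi_i|)\lesssim\vartheta$. Moreover, $\|\eta\|+\|\xi\|\lesssim d^{-1/2}$ and $\|\bar\eta\|+\|\bar\xi\|\lesssim\vartheta d^{-1/2}$.*

(d) *Within type $c$, the averages of $d\chi_i^2$ and $d\chi_i\gamma_*^\top\eta_i$ converge to $v_c$ and $\zeta_c$. The average of $d\xi_i^2$ has a positive limit.*

*Proof.* By Bernstein's inequality, the proportions of each type and treatment value are within $O(1/d)$ of their means, and $\sum_{i,j}A_{ij}=nd(1+O(1/d))$. Every node has $d\pi_eB_{C_ie}+O(\sqrt{d\log n})$ neighbors of type $e$. This proves (a), and shows that $W_{ij}=(n/d)(1+O(1/d))$ on edges.

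A graph with independent edges of probability $O(d/n)$, where $d\ge\log n$, satisfies $\|\tilde A\|_{\rm op}=O(\sqrt d)$ with probability tending to one [LR15, Theorem 5.2]. This gives the first claim of (b). The second follows by splitting the matrix into its $(k+1)^2$ blocks.

Substituting the estimates for $W$ into $F$ gives, uniformly in $i$,
$$F_i(\lambda^*)=-H_{C_i}\eta_i+\sum_e\pi_eS_{C_ie}\lambda_e^*+O(1/d),$$
and the sum vanishes by (B.1). Bernstein's inequality also gives $\max_i|\eta_i|\lesssim\sqrt{\log n/d}$, and the same bound for
$$\xi_i'=\frac1{dD_{C_i}}\sum_j\tilde A_{ij}(T_j-\mu_{C_i}).$$
Expanding the denominator of $V_i$ yields $\xi_i=\xi_i'+O(\log n/d)$.

Given $(C,T)$, each $\sqrt d(\eta_i,\xi_i')$ is a centered linear function of row $i$ of $A$, with bounded fourth moments. Two rows share one entry, whose contribution is $o(1)$ in $L^4$. Hence within-type averages of quadratic functions of these vectors concentrate at their conditional means. Computing those means gives (d) and the bounds on $\|\eta\|$ and $\|\xi\|$. The within-type averages of $\eta$ and $\xi'$ have variance $O(1/(nd))$, which completes (c). □

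We also use three facts about the noise. First, $\max_i|\varepsilon_i|\le\log n$. Second, within-type averages of $\varepsilon_i^2$ tend to $\sigma^2$. Third, $\langle\varepsilon,f\rangle=O_P(\|f\|/\sqrt n)$ for any array $f$ independent of $\varepsilon$.

**Lemma 7** (The network loss).

(a) *There is a constant $c_0>0$ such that, whenever $\max_i|\lambda_i|\le M$,*
$$N(\lambda)-N(\lambda^*)\ge c_0\min_O\|\lambda-O\lambda^*\|^2-O(1/d).$$

(b) *Fix $c_1>0$ and let $\mathcal U=\{\delta:\max_i|\delta_i|\le c_1\vartheta\}$. On $\mathcal U$,*
$$F(\lambda^*+\delta)=H(\delta-\eta)+U\bar\delta+\mathcal E(\delta).$$
*Here $U$ is a fixed linear map on type-constant arrays. The map $\mathcal E$ depends only on $(A,C)$, is $O(\vartheta)$-Lipschitz, and has $\mathcal E(0)=O(1/d)$.*

(c) *Put $N_0=N(\lambda^*)-\|\eta\|_H^2$. There is a fixed nonnegative quadratic form $Q$ such that, for $\delta\in\mathcal U$ with $\|\delta\|\lesssim d^{-1/2}$,*
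$$N(\lambda^*+\delta)=N_0+\|\delta^\circ-\eta\|_H^2+Q(\bar\delta)+o(1/d).$$

*Proof.* (a) Let $Z_{ij}=\lambda_i^\top\lambda_j-K^*_{C_iC_j}$. This matrix has bounded entries and rank at most $2k$. Since $W_{ij}\ge\nu$ off the diagonal, Taylor's theorem gives
$$N(\lambda)-N(\lambda^*)\ge\frac1{n^2}\sum_{i,j}W_{ij}\big[\varsigma(K^*_{C_iC_j})-A_{ij}\big]Z_{ij}+\frac{\nu\varsigma'(M^2)}{2n^2}\|Z\|_F^2-O(1/n).$$
By Lemma 6(b) and the rank bound, replacing the coefficient of $Z_{ij}$ by $S_{C_iC_j}$ costs $O(\|Z\|_F/(n\sqrt d))$. By (B.1) and Lemma 6(a), the resulting linear term is at least $-O(1/d)$. The difference is therefore at least a positive multiple of $\|Z\|_F^2/n^2$, minus $O(1/d)$.

To conclude, use [Tu+16, Lemma 5.4]: if $X,X_*$ are $n\times k$ matrices and $X_*$ has smallest singular value $s_*>0$, then
$$\min_O\|X-X_*O\|_F^2\le\frac{\|XX^\top-X_*X_*^\top\|_F^2}{2(\sqrt2-1)s_*^2}.$$
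In our case $s_*^2\gtrsim n$.

(b) The derivative of $F_i$ in direction $y$ is
$$\frac1n\sum_jW_{ij}\Big\{\varsigma'(\lambda_i^\top\lambda_j)\,\lambda_j(\lambda_j^\top y_i+\lambda_i^\top y_j)+\big[\varsigma(\lambda_i^\top\lambda_j)-A_{ij}\big]y_j\Big\}.$$
The symmetric matrix $W/n$ has bounded row sums. So replacing $\lambda$ by $\lambda^*$ changes this operator by $O(\vartheta)$. By Lemma 6(a), the coefficient of $y_i$ is then $H_{C_i}+O(\vartheta)$. By Lemma 6(b), the remaining terms equal $U\bar y+O(\|y\|/\sqrt d)$, where
$$(U\bar y)_c=\sum_e\pi_e\big[(B_{ce}+\nu)\varsigma'(K_{ce}^*)\lambda_e^*\lambda_c^{*\top}+S_{ce}I\big]\bar y_e.$$
Integrate over the convex set $\mathcal U$ and use Lemma 6(c).

(c) We have $N(\lambda^*+\delta)-N(\lambda^*)=2\int_0^1\langle F(\lambda^*+r\delta),\delta\rangle\,dr$. By (b), this equals
$$\|\delta\|_H^2-2\langle H\eta,\delta\rangle+\langle U\bar\delta,\bar\delta\rangle+o(1/d).$$
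Split $\delta=\delta^\circ+\bar\delta$, and note that $\langle H\eta,\bar\delta\rangle=o(1/d)$. Up to $o(1/d)$, the form $\langle(H+U)\bar\delta,\bar\delta\rangle$ is half the Hessian of (4.2), viewed as a function of the type embeddings. That Hessian is nonnegative at the minimizer $\lambda^*$. □

## C Proof of Theorem 3

**Step 1: A hyperplane formulation.** Consider the problem
$$
\begin{aligned}
&\text{minimize}&&N(\lambda)+\langle\hat w,x^2\rangle\\
&\text{subject to}&&\tau x_i+u^\top\lambda_i+a'+b'V_i=\tau\sqrt q\,Y_i\ \text{ and }\ |\lambda_i|\le M\ \text{ for all }i,\qquad\tau^2+|u|^2=1.
\end{aligned}\tag{C.1}
$$
Feasible points with $\tau\ne0$ correspond to points of the original problem, through $x=\sqrt q\,r$ and $(a',b',u)=\tau\sqrt q\,(a,b,\gamma)$. Points with $\tau=0$ represent infinite coefficients.

Rotate $\lambda$ and $u$ together so that $\delta=\lambda-\lambda^*$ has minimal norm. Put
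$$s=\tau\sqrt q,\qquad h=b'-s\beta,\qquad z=sg-h\mu-a'-u^\top\lambda^*.$$
Then $b-\beta=h/s$, and the linear constraints read
$$\tau x+u^\top\delta=s\varepsilon-h\xi+z. \tag{C.2}$$
The array $z$ is an affine function of $\lambda^*$, so affine independence gives
$$|s\gamma_*-hm-u|\lesssim\|z\|. \tag{C.3}$$

We use two comparison points.

For the first, take $\lambda=\lambda^*+\eta+H^{-1}m\chi/\kappa$. Then $m_0+m^\top\lambda_i=V_i$ for every $i$. This embedding is feasible with $\tau=0$, $u=m/|m|$ and $x=0$. By Lemmas 6 and 7, its value is
$$N_0+d^{-1}\big(\mathbb E_\pi[v/\kappa]+o(1)\big). \tag{C.4}$$

For the second, suppose $t<\infty$. Take $\lambda=\lambda^*+\eta$ and the true coefficients $(a_*,\beta,\gamma_*)$. The residual is $\varepsilon-\gamma_*^\top\eta$, and the value is
$$N_0+d^{-1}\big(t\sigma^2\,\mathbb E_\pi[w]+o(1)\big). \tag{C.5}$$

**Step 2: Localization.** Suppose a feasible point has value at most $N(\lambda^*)+O(e)$, where $e\ge1/d$. Lemma 7(a) gives $\|\delta\|+\|x\|\lesssim\sqrt e$. The Gram matrix of $\varepsilon$, $\sqrt d\,\xi$ and the type indicators converges to a positive diagonal matrix. Thus (C.2) yields
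$$\|\delta\|+\|x\|+|s|+|h|/\sqrt d+\|z\|\lesssim\sqrt e. \tag{C.6}$$
By (C.4), some such sublevel set with $e=1/d$ is nonempty, and by (C.6) it is compact. Hence (C.1) has a minimizer. For the rest of this appendix we work at an arbitrary minimizer, where (C.6) holds with $e=1/d$.

**Step 3: Uniform convergence.** Fix all variables except $(\lambda_i,x_i)$, and multiply the objective by $n$. The resulting function is strongly convex on $\{|\lambda_i|\le M\}\times\mathbb R$, with a constant modulus. Indeed, $W_{ij}\ge\nu$ for $j\ne i$, and $n^{-1}\sum_{j\ne i}\lambda_j\lambda_j^\top$ has eigenvalues bounded below.

The distance from $(\lambda^*_{C_i},0)$ to the $i$th constraint hyperplane is $|s\varepsilon_i-h\xi_i+z_i|\lesssim\vartheta$. Its projection onto that hyperplane is therefore feasible. The gradient at the projection is $O(\vartheta+n^{-1}\sum_jW_{ij}|\delta_j|)$, by Lemma 6(c). Writing $\mathcal W=W/n$, strong convexity gives the entrywise inequality
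$$|\delta|\lesssim\vartheta+\mathcal W|\delta|.$$

Iterate this $l=\lceil1/\alpha\rceil$ times. By Lemma 6(b), $\mathcal W=\mathcal W_0+\mathcal W_1$, where $\mathcal W_0$ has entries $O(1/n)$ and $\|\mathcal W_1\|_{\rm op}\lesssim d^{-1/2}$. We have
$$\mathcal W^l=\mathcal W_1^l+\sum_{j<l}\mathcal W^j\mathcal W_0\mathcal W_1^{l-1-j}.$$
Every term is bounded as a map from $\|\cdot\|$ to the maximum norm. For the first, use $\sqrt n\,d^{-l/2}\le1$. For the others, use the bound on the entries of $\mathcal W_0$ and the bounded row sums of $\mathcal W$. It follows that
$$\max_i|\delta_i|\lesssim\vartheta+\|\delta\|\lesssim\vartheta.$$

In particular, the constraints $|\lambda_i|\le M$ are inactive. Any feasible point with $\tau=0$ and inactive norm constraints is a limit of feasible points with $\tau\ne0$. To see this, move $\lambda_i$ by $\tau(\sqrt qY_i-x_i)u$ for small $\tau$ and renormalize the coefficients.

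So (C.1) and the original problem have the same infimum, and every original minimizer solves (C.1). This proves (i). If the original infimum is not attained, then every solution of (C.1) has $s=0$, in agreement with the convention $\hat\beta=\infty$.

**Step 4: First-order conditions.** The normalization of $(\tau,u)$ can be dropped locally, by homogeneity. The remaining constraints have linearly independent gradients. Hence there is a multiplier array $\omega$ with
$$
F(\lambda)=\omega u,\qquad\hat wx=\tau\omega,\qquad\langle\omega,1\rangle=\langle\omega,V\rangle=0,\qquad\langle\omega,\lambda\rangle=0,\qquad\langle\omega,x-\sqrt qY\rangle=0. \tag{C.7}
$$
Define
$$y=-H^{-1}U\bar\delta,\qquad z'=z-u^\top y,\qquad\hat\Lambda=\frac{\tau^2}{\hat w}+u^\top H^{-1}u,\qquad\Lambda=\frac{\tau^2}w+u^\top H^{-1}u.$$
The arrays $y$ and $z'$ are type-constant and $O(d^{-1/2})$. The entries of $\Lambda$ and $\hat\Lambda$ are bounded above and away from zero, and they differ by $O(\tau^2\vartheta)$. Lemma 7(b) and (C.2) give
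$$\delta=\eta+y+H^{-1}\big(\omega u-\mathcal E(\delta)\big), \tag{C.8}$$
$$\hat\Lambda\,\omega=s\varepsilon-h\xi-u^\top\eta+z'+u^\top H^{-1}\mathcal E(\delta), \tag{C.9}$$
where $\|\mathcal E(\delta)\|\lesssim\vartheta/\sqrt d$.

Since $\langle\omega,1\rangle=0$ and $\langle\omega,\lambda^*\rangle=-\langle\omega,\delta\rangle$, affine independence gives $\|\bar\omega\|\lesssim\|\omega\|/\sqrt d$.

Let $\Omega=|s|+(|h|+|u|)/\sqrt d$. Equation (C.9) gives $\|\omega\|\lesssim\Omega+\|z'\|$. Averaging it within types gives $\|z'\|\lesssim\vartheta(\|\omega\|+\Omega)$. Consequently $\|\omega\|\lesssim\Omega$, $\|z'\|\lesssim\vartheta\Omega$, and $\|z\|\lesssim\vartheta(|s|+|h|+|u|)$. Put $\Theta=|s|+|h|$. Using (C.3), we obtain $|u|\lesssim\Theta$ and
$$
u=s\gamma_*-hm+O(\vartheta\Theta),\qquad\|\omega\|+\sqrt d\,\|\bar\omega\|+\|z'\|/\vartheta\ \lesssim\ |s|+|h|/\sqrt d. \tag{C.10}
$$

**Step 5: Decoupling the remainder from the noise.** Cauchy–Schwarz is too weak to control the correlation of $\varepsilon$ with $\mathcal E(\delta)$. We claim that, for each type $c$,
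$$|\langle\varepsilon1_c,\mathcal E(\delta)\rangle|\lesssim\vartheta\Big(|u||s|+\sqrt{\frac{\log n}{nd}}\Big). \tag{C.11}$$

Choose $c_1$ so that $\delta\in\mathcal U$. Extend $\mathcal E$ to all arrays by first projecting onto $\mathcal U$, which preserves its Lipschitz constant. Let $\varpi=(\tau,u,h,y,z')$ range over the deterministic compact set given by $\tau^2+|u|^2=1$, $|h|\lesssim1$ and $\|y\|+\|z'\|\lesssim d^{-1/2}$. This set has fixed dimension.

Replace $s\varepsilon$ in (C.9) by an arbitrary array $f$, and substitute the resulting $\omega$ into (C.8). The right side is an $O(\vartheta)$-Lipschitz function of $\delta$, so it has a unique fixed point $\delta_{\varpi,f}$. The contraction property gives
$$\|\delta_{\varpi,0}\|\lesssim d^{-1/2},\qquad\|\delta_{\varpi,f}-\delta_{\varpi,0}\|\lesssim|u|\|f\|,\qquad\|\delta_{\varpi,0}-\delta_{\varpi',0}\|\lesssim|\varpi-\varpi'|.$$

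For each fixed $\varpi$, the array $\mathcal E(\delta_{\varpi,0})$ is independent of $\varepsilon$ and has norm $O(\vartheta/\sqrt d)$. Apply a Gaussian tail bound on a $1/n$-net of size $n^{O(1)}$, and use the last Lipschitz estimate between net points. This gives
$$\sup_\varpi|\langle\varepsilon1_c,\mathcal E(\delta_{\varpi,0})\rangle|\lesssim\vartheta\sqrt{\log n/(nd)}.$$
The minimizer has $\delta=\delta_{\varpi,s\varepsilon}$ for its own value of $\varpi$. Thus $\|\mathcal E(\delta)-\mathcal E(\delta_{\varpi,0})\|\lesssim\vartheta|u||s|$, and (C.11) follows.

**Step 6: Locating the minimizer.** By (C.6) and (C.8)–(C.10),
$$\delta^\circ-\eta=H^{-1}u\,\omega+o(d^{-1/2}),\qquad\Lambda\omega=s\varepsilon-h\chi+o(d^{-1/2}),\qquad\Lambda=\tau^2/w+h^2\kappa+o(1).$$
Lemma 7(c) and $x=\tau\omega/\hat w$ show that the minimum value is at least $N_0+\langle\Lambda,\omega^2\rangle-o(1/d)$. By Lemma 6(d), this lower bound equals
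$$N_0+\frac1d\,\mathbb E_\pi\left[\frac{(\tau^2/w)\cdot qd\,\sigma^2w+(h^2\kappa)\cdot v/\kappa}{\tau^2/w+h^2\kappa}\right]-o(1/d).$$
The fraction is a weighted average of $qd\,\sigma^2w$ and $v/\kappa$, with weights comparable to $\tau^2$ and $h^2$.

- If $t<t_-$, the second quantity exceeds the first by a positive constant in every type. Comparison with (C.5) forces $h\to0$.
- If $t>t_+$, the first exceeds the second by at least a positive multiple of $qd$. Comparison with (C.4) forces $ds^2=\tau^2qd\to0$, and hence also $\tau\to0$.

**Step 7: Weak supervision.** Suppose only that $t<\infty$ and $h\to0$. Then $\Theta\to0$, $u\to0$, $\tau^2\to1$ and $ds^2\to t$. Since $1/\hat\Lambda_i=\hat w_i+O(|u|^2)$ and $|s|\lesssim d^{-1/2}$, equations (C.9) and (C.10) give
$$\omega=s\hat w\varepsilon-w(h\chi+s\gamma_*^\top\eta)+z'/\Lambda+o(\Theta/\sqrt d). \tag{C.12}$$

By affine independence, we can choose $\hat m_0$ and $\hat m=m+O(d^{-1/2})$ so that $X=V-\hat m_0-\hat m^\top\lambda$ has average zero within every type. By (C.8),
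$$X=(\xi-\hat m^\top\eta)^\circ-(\hat m^\top H^{-1}u)\,\omega^\circ+\hat m^\top H^{-1}\mathcal E(\delta)^\circ. \tag{C.13}$$
In particular, $X=\chi+o(d^{-1/2})$. Now $\langle\omega,X\rangle=0$ by (C.7), and $X$ is orthogonal to $z'/\Lambda$. So (C.12) gives
$$0=s\langle\hat w\varepsilon,X\rangle-d^{-1}\big(h\,\mathbb E_\pi[wv]+s\,\mathbb E_\pi[w\zeta]\big)+o(\Theta/d). \tag{C.14}$$

We pair $\hat w\varepsilon$ with the three terms of (C.13) in turn.

1. The first contributes $O_P((nd)^{-1/2})=o(1/d)$, because $\hat w\xi^\circ$ and $\hat w\eta^\circ$ are independent of $\varepsilon$.
2. By (C.12), $\omega^\circ=sw\varepsilon+o(d^{-1/2})$. With (C.10), the second term contributes
$$-s\sigma^2\big(s\,\mathbb E_\pi[w^2\iota]-h\,\mathbb E_\pi[w^2\kappa]\big)+o(\Theta/\sqrt d).$$
3. In the third, replacing $\hat w$ by $w$ and removing the centering costs $O(\vartheta^2/\sqrt d)=o(1/d)$. By (C.11), what remains is $o(\Theta/\sqrt d)+o(1/d)$.

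After multiplication by $s$, all these errors are $o(\Theta/d)$. Therefore (C.14) becomes
$$h\,\mathbb E_\pi[wv-t\sigma^2w^2\kappa]+s\,\mathbb E_\pi[w\zeta+t\sigma^2w^2\iota]=o(|s|+|h|). \tag{C.15}$$
Here $s\ne0$, because $\tau^2\to1$. If $t<t_-$, the coefficient of $h$ is positive. Solving for $h/s=\hat\beta-\beta$ proves (ii).

**Step 8: Strong supervision.** Let $t>t_+$. By Step 6 and (C.10), we have $s=o(d^{-1/2})$, $u=-hm+o(1)$ and $|h|\to1/|m|$. Hence
$$\Lambda=h^2\kappa+o(1),\qquad\omega=-\frac\chi{h\kappa}+o(d^{-1/2}),\qquad\delta^\circ=\eta+\frac{H^{-1}m}\kappa\chi+o(d^{-1/2}).$$
Write $Y=a_*+\beta V+\gamma_*^\top\lambda-\gamma_*^\top\delta+\varepsilon$. The conditions (C.7) then give
$$\frac sq\langle\omega,\omega/\hat w\rangle=\langle\omega,\varepsilon\rangle-\langle\omega,\gamma_*^\top\delta\rangle. \tag{C.16}$$
By Lemma 6(d), the left side is
$$\frac s{h^2}\Big(\mathbb E_\pi\Big[\frac v{tw\kappa^2}\Big]+o(1)\Big).$$
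Since $\langle\bar\omega,\bar\delta\rangle=O(d^{-3/2})$, the same lemma gives
$$h\langle\omega,\gamma_*^\top\delta\rangle=-\frac{J+o(1)}d. \tag{C.17}$$

To evaluate $\langle\omega,\varepsilon\rangle$, use (C.9). The term $s\varepsilon$ contributes $sh^{-2}(\sigma^2\mathbb E_\pi[1/\kappa]+o(1))$. In the other terms, replacing $\hat\Lambda$ by the type-constant array $\Lambda$ costs $O(\tau^2\vartheta/\sqrt d)$. This is $o(|s|)$, because
$$\frac{\tau^2}{\sqrt d}=|s|\cdot\frac{|s|\sqrt d}{qd}.$$

The term involving $z'$ is then $O_P(\vartheta/\sqrt{nd})$. The term involving $\mathcal E$ is $o(|s|+(nd)^{-1/2})$, by (C.11). Finally, $\langle\varepsilon1_c,\xi\rangle$ and $\langle\varepsilon1_c,\eta\rangle$ are $O_P((nd)^{-1/2})$, so in those terms we may replace $u$ by $-hm$ and $\Lambda$ by $h^2\kappa$. Altogether,
$$\langle\omega,\varepsilon\rangle=\frac s{h^2}\big(\sigma^2\mathbb E_\pi[1/\kappa]+o(1)\big)-\frac1h\langle\varepsilon,\chi/\kappa\rangle+o\big((nd)^{-1/2}\big).$$

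Substituting into (C.16), we obtain
$$\frac sh\big(\Gamma+o(1)\big)=\langle\varepsilon,\chi/\kappa\rangle+h\langle\omega,\gamma_*^\top\delta\rangle+o\big((nd)^{-1/2}\big).$$
We have $\Gamma>0$ because $t>t_+$, and $s/h=1/(\hat\beta-\beta)$. Multiplying by $d$ and using (C.17) proves (iii).

If $g$ is constant, then $\gamma_*=0$ and the middle term vanishes exactly. Given $(C,G_n,T)$, the variable $\sqrt{nd}\,\langle\varepsilon,\chi/\kappa\rangle$ is a centered Gaussian. Its variance $\sigma^2d\|\chi/\kappa\|^2$ converges to $\sigma^2\mathbb E_\pi[v/\kappa^2]$. This proves (iv). □

## D Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Pass to a subsequence, not depending on $\sigma$, along which $q_nd\to t\in[0,\infty]$. If $t=\infty$, Theorem 3(iii) rules out consistency for every $\sigma$.

Suppose $t<\infty$ and $\hat\beta\to\beta$. Then $h=s(\hat\beta-\beta)=o(|s|)$, so Step 7 applies. Equation (C.15) forces
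$$\mathbb E_\pi[w\zeta]+t\sigma^2\,\mathbb E_\pi[w^2\iota]=0.$$
Since the first term is nonzero, at most one $\sigma>0$ satisfies this equation. □

*Proof of Proposition 5.* The comparison point in (C.4) has inactive norm constraints, so it is a limit of points of the original problem. Any point within $e_n$ of the infimum therefore satisfies (C.6) with $e=e_n+1/d$.

Since $q$ is fixed, $s\to0$ implies $\tau\to0$ and $|u|\to1$. By (C.3), $|h|\to1/|m|$. Thus $|b-\beta|=|h/s|\gtrsim(e_n+1/d)^{-1/2}$. The right side tends to infinity, so the same bound holds for $|b|$. □
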